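\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks,citecolor=blue,linkcolor=blue}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{A Short Proof of the Martingale Characterization for Hypercube State Spaces via Interior Reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Bo, Huang and Lu that identifies the value function and the advantage-rate function of a reflected diffusion on a hypercube by a martingale condition. The idea is to reflect the same diffusion in a slightly smaller hypercube, where the candidate value function is smooth. Apart from the well-posedness of the state equation, the proof needs only the classical It\^o formula, optional stopping and Gronwall's inequality. It uses no information on the time spent at the boundary, and it shows that the theorem holds without uniform ellipticity and without a priori regularity of the value function. We also include short proofs of the accompanying policy gradient formula and sampling error bound.
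\end{abstract}

\section{Introduction}\label{sec:intro}

In continuous-time reinforcement learning, martingale conditions allow an agent to evaluate a policy without knowing the coefficients of the dynamics. \cite{jia22} characterized the value function in this way, and \cite{jia23} characterized it jointly with the q-function. For deterministic policies, \cite{cheng25} showed that exploration near the current action identifies the advantage-rate function that enters the policy gradient. More recently, \cite{asero26} used backward stochastic differential equations to treat nonsmooth value functions when the diffusion coefficient is elliptic and uncontrolled. In these works the state moves in the whole space.

For reflected dynamics, \cite{bo23} obtained a martingale characterization on the half-line, with candidates that are twice differentiable up to the boundary. \citet[Theorem 4.2]{bo26} extended the theorem of \cite{cheng25} to a hypercube, and their result is the subject of this paper. Its proof has two parts. The martingale condition first forces the candidate to solve the Bellman equation in the interior. A verification lemma then identifies the candidate with the value function.

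The difficulty lies in the second part. The candidate has a time derivative and a Hessian only in the open hypercube, and neither is assumed bounded, whereas the state visits the boundary. \cite{bo26} apply It\^o's formula along this state process and remove the drift by a lemma, quoted from work of Kang and Ramanan, that a uniformly elliptic reflected diffusion spends no time on the boundary. That route requires both the occupation lemma and an extension of It\^o's formula to such candidates, which is left implicit. We avoid both by moving the reflecting faces inward. The contributions are as follows.
\begin{itemize}
\item[(i)] We prove the verification lemma by running the diffusion in a smaller hypercube. There the drift cancels exactly, and the reflection term is small because the gradient is uniformly continuous. A Gronwall estimate lets the faces return to their original position.
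\item[(ii)] We deduce the martingale characterization for the full class of candidates in \cite{bo26}, without their Assumptions 3.3 (ellipticity) and 3.4 (regularity of the value function).
\item[(iii)] As complements, we give short proofs of their policy gradient formula and of their bound for discretely sampled actions. Neither is needed for (i) or (ii).
\end{itemize}

The tools are classical. We keep the two-part plan of \cite{jia23}, \cite{cheng25} and \cite{bo26}, and our first part is Dynkin's computation of a generator. The comparison of two reflected processes is due to \cite{tanaka79}. Exhaustion by interior subdomains is the usual device for Dirichlet problems (see \citealp[Section 5.7]{ks91}), and reflected Brownian motions in increasing domains were studied by \cite{burdzy98}. Our contribution is the observation that such an approximation removes the boundary analysis from this theorem.

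Section \ref{sec:model} fixes the notation. Section \ref{sec:neumann} proves the verification lemma, and Section \ref{sec:martingale} completes the proof of the main theorem. Section \ref{sec:further} contains the two complements.

\section{Problem Formulation}\label{sec:model}

In this section, we recall the model of \cite{bo26}. After a translation, the state space is $Q=\prod_{i=1}^n[-H_i,H_i]$ with $H_i>0$. Its interior is denoted by $Q^\circ$. Let $A\subset\R^d$ be compact and convex, let $T,\beta>0$, and let $W$ be an $m$-dimensional Brownian motion for a filtration $\mathbb F$ satisfying the usual conditions. A control is a measurable, adapted, $A$-valued process $\alpha$. The state $X=X^{t,x,\alpha}$ is a continuous adapted process with
\begin{align}\label{eq:state}
X_s=x+\int_t^s b(u,X_u,\alpha_u)\dd u+\int_t^s\sigma(u,X_u,\alpha_u)\dd W_u+K_s\in Q,\quad s\in[t,T].
\end{align}
Here $K=K^--K^+$, and each component $K^{\pm,i}$ is continuous and nondecreasing, starts from zero, and increases only when $X^i=\pm H_i$. We say that $X$ is \emph{reflected in $Q$ with regulator $K$}, and we write $\|K\|_T:=\sum_i(K_T^{-,i}+K_T^{+,i})$. The same terms are used for other hypercubes.

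Consider feedback policies $\mu_\phi:[0,T]\times Q\to A$ indexed by $\phi\in\R^k$, a running reward $r$ and a terminal reward $g$. Put $b_\phi(s,y):=b(s,y,\mu_\phi(s,y))$, and define $\sigma_\phi$ and $r_\phi$ likewise. Let $(X^\phi,K^\phi)$ solve \eqref{eq:state} with $\alpha_s=\mu_\phi(s,X_s^\phi)$. The value function is
\begin{align}\label{eq:value}
V^\phi(t,x):=\E\left[\int_t^Te^{-\beta(s-t)}r_\phi(s,X_s^\phi)\dd s+e^{-\beta(T-t)}g(X_T^\phi)\right].
\end{align}
With $\Sigma:=\sigma\sigma^\top$, the discounted generator is
\begin{align*}
\mathcal L^a[U]:=\partial_tU+b(\cdot,\cdot,a)^\top\nabla_xU+\tfrac12\mathrm{Tr}\big[\Sigma(\cdot,\cdot,a)\nabla_x^2U\big]-\beta U.
\end{align*}
The class $\mathcal C$ of candidates consists of all $U\in C^{1,2}([0,T)\times Q^\circ)\cap C([0,T]\times Q)$ whose gradient $\nabla_xU$ extends continuously to $[0,T)\times Q$. If $V^\phi\in\mathcal C$, the advantage-rate function is
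\begin{align*}
q_\phi(t,x,a):=\mathcal L^a[V^\phi](t,x)+r(t,x,a),\quad(t,x,a)\in[0,T)\times Q^\circ\times A.
\end{align*}

\section{Neumann Bellman Equation via Smaller Hypercubes}\label{sec:neumann}

In this section, we show that any solution of the Neumann Bellman equation in $\mathcal C$ is the value function. The following assumptions are contained in Assumptions 3.1 and 3.2 of \cite{bo26}.

\begin{assumption}[Coefficients]\label{ass:coef}
The functions $b,\sigma,r$ are continuous on $[0,T]\times Q\times A$, and $g$ is continuous on $Q$. Both $b$ and $\sigma$ are Lipschitz in $(x,a)$, uniformly in $t$.
\end{assumption}

\begin{assumption}[Policies]\label{ass:policy}
The function $\mu_\phi(t,x)$ is continuous in $(\phi,t,x)$ and, for each $\phi$, Lipschitz in $(t,x)$.
\end{assumption}

We use the basic existence theorem of \citet[Theorem 4.1]{tanaka79}: in a bounded convex domain, a normally reflected equation whose coefficients are bounded, measurable and uniformly Lipschitz in space has a unique strong solution from every point of the closed domain.

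Fix $\phi$ and $(t,x)\in[0,T)\times Q$. For $\lambda\in[1/2,1]$, let $Y^\lambda$ be the process reflected in $\lambda Q$, with regulator $R^\lambda$, that solves
\begin{align*}
\dd Y_s^\lambda=b_\phi(s,Y_s^\lambda)\dd s+\sigma_\phi(s,Y_s^\lambda)\dd W_s+\dd R_s^\lambda,\quad Y_t^\lambda=\lambda x.
\end{align*}
The coefficients and the Brownian motion are unchanged, so $\lambda=1$ gives $(X^\phi,K^\phi)$.

\begin{lemma}\label{lem:inner}
Let Assumptions \ref{ass:coef} and \ref{ass:policy} hold. There is a constant $C$ such that, for all $\lambda\in[1/2,1]$ and $s\in[t,T]$,
\begin{align*}
\E|Y_s^\lambda-X_s^\phi|^2\le C(1-\lambda)^2,\qquad\E\|R^\lambda\|_T\le C.
\end{align*}
\end{lemma}

\begin{proof}
Both $Y^\lambda$ and $\lambda X^\phi$ start at $\lambda x$ and are reflected in $\lambda Q$. Let $D:=Y^\lambda-\lambda X^\phi$. When one process is pushed at a face, the other lies on the inner side of that face. Hence $D^\top(\dd R^\lambda-\lambda\,\dd K^\phi)\le0$. The drift and diffusion coefficients of $D$ are bounded by $C(|D|+1-\lambda)$, since $b_\phi$ and $\sigma_\phi$ are bounded and Lipschitz. It\^o's formula for $|D|^2$ therefore gives
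\begin{align*}
\E|D_s|^2\le C\int_t^s\left(\E|D_u|^2+(1-\lambda)^2\right)\dd u.
\end{align*}
Gronwall's inequality and $|Y^\lambda-X^\phi|\le|D|+C(1-\lambda)$ yield the first bound. The second follows from It\^o's formula for $|Y^\lambda|^2$:
\[
2\lambda\sum_{i=1}^nH_i\,\E\big[R_T^{\lambda,-,i}+R_T^{\lambda,+,i}\big]
\le|\lambda x|^2+\E\int_t^T\left(2(Y_s^\lambda)^\top b_\phi(s,Y_s^\lambda)+|\sigma_\phi(s,Y_s^\lambda)|^2\right)\dd s\le C.\qedhere
\]
\end{proof}

\begin{lemma}[Verification]\label{lem:verification}
Let Assumptions \ref{ass:coef} and \ref{ass:policy} hold. Suppose that $U\in\mathcal C$ satisfies $U(T,\cdot)=g$ and, for all $s\in[0,T)$,
\begin{align}
\mathcal L^{\mu_\phi(s,y)}[U](s,y)+r_\phi(s,y)&=0\quad\text{if }y\in Q^\circ,\label{eq:bellman}\\
\partial_{x_i}U(s,y)&=0\quad\text{if }y\in Q\text{ and }|y_i|=H_i.\label{eq:neumann}
\end{align}
Then $U=V^\phi$ on $[0,T]\times Q$.
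\end{lemma}

\begin{proof}
Fix $x\in Q$ and $t<S<T$. For $\lambda\in[1/2,1)$, set
\begin{align*}
\omega(\lambda):=\max\big\{|\partial_{x_i}U(s,y)|:\ 1\le i\le n,\ s\in[t,S],\ y\in\lambda Q,\ |y_i|=\lambda H_i\big\}.
\end{align*}
At these points $\partial_{x_i}U(s,y/\lambda)=0$ by \eqref{eq:neumann}. Since $\nabla_xU$ is uniformly continuous on $[t,S]\times Q$, we have $\omega(\lambda)\to0$ as $\lambda\uparrow1$.

The process $Y^\lambda$ stays in the compact set $\lambda Q\subset Q^\circ$, so the classical It\^o formula applies to $e^{-\beta(s-t)}U(s,Y_s^\lambda)$ on $[t,S]$. The stochastic integral has a bounded integrand, the drift is given by \eqref{eq:bellman}, and the reflection term is at most $\omega(\lambda)\|R^\lambda\|_T$ in absolute value. Thus
\begin{align*}
\left|\E\left[\int_t^Se^{-\beta(s-t)}r_\phi(s,Y_s^\lambda)\dd s+e^{-\beta(S-t)}U(S,Y_S^\lambda)\right]-U(t,\lambda x)\right|\le\omega(\lambda)\,\E\|R^\lambda\|_T.
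\end{align*}
Let $\lambda\uparrow1$, using Lemma \ref{lem:inner}, and then let $S\uparrow T$. As $r_\phi$ and $U$ are bounded and uniformly continuous on $[0,T]\times Q$, we obtain $U(t,x)=V^\phi(t,x)$. At $t=T$, both functions equal $g$.
\end{proof}

\section{Martingale Characterization on Hypercube}\label{sec:martingale}

In this section, we prove the main theorem. It remains to read the interior equation from the martingale condition, and this can be done before the state reaches the boundary.

\begin{lemma}\label{lem:local}
Let Assumption \ref{ass:coef} hold, and let $U\in\mathcal C$, $f\in C([0,T)\times Q\times A)$ and $(t,x,a)\in[0,T)\times Q^\circ\times A$. Let $\alpha$ be a control with $\lim_{s\downarrow t}\alpha_s=a$ a.s., and write $X=X^{t,x,\alpha}$. If
\begin{align*}
M_s:=e^{-\beta(s-t)}U(s,X_s)+\int_t^se^{-\beta(u-t)}f(u,X_u,\alpha_u)\dd u,\quad s\in[t,T),
\end{align*}
is a martingale, then $\mathcal L^a[U](t,x)+f(t,x,a)=0$.
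\end{lemma}

\begin{proof}
Put $F(s,y,a'):=\mathcal L^{a'}[U](s,y)+f(s,y,a')$. Take $S\in(t,T)$ and a closed ball $B\subset Q^\circ$ centered at $x$. Let $\tau$ be the minimum of $S$ and the hitting time of $\partial B$. Then $\tau>t$, and $K=0$ on $[t,\tau]$. Optional stopping and It\^o's formula give, for $h>0$,
\begin{align*}
0=\frac1h\E\big[M_{\tau\wedge(t+h)}-M_t\big]=\E\left[\frac1h\int_t^{\tau\wedge(t+h)}e^{-\beta(u-t)}F(u,X_u,\alpha_u)\dd u\right].
\end{align*}
Since $F$ is continuous on the compact set $[t,S]\times B\times A$, the right side tends to $F(t,x,a)$ as $h\downarrow0$, by bounded convergence.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:coef} and \ref{ass:policy} hold, and fix $\phi\in\R^k$. Suppose that $\widehat V\in\mathcal C$ and $\widehat q\in C([0,T)\times Q\times A)$ have the following properties.
\begin{itemize}
\item[(a)] $\widehat V(T,\cdot)=g$, and $\widehat V$ satisfies the Neumann condition \eqref{eq:neumann}.
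\item[(b)] $\widehat q(t,x,\mu_\phi(t,x))=0$ on $[0,T)\times Q^\circ$.
\item[(c)] For each $(t,x)\in[0,T)\times Q^\circ$ and each $a$ in some neighborhood $\mathcal O_{t,x}\subset A$ of $\mu_\phi(t,x)$, there is a control $\alpha$ with $\lim_{s\downarrow t}\alpha_s=a$ a.s.\ such that
\begin{align*}
e^{-\beta(s-t)}\widehat V(s,X_s^{t,x,\alpha})+\int_t^se^{-\beta(u-t)}(r-\widehat q)(u,X_u^{t,x,\alpha},\alpha_u)\dd u,\quad s\in[t,T],
\end{align*}
is an $\mathbb F$-martingale.
\end{itemize}
Then $\widehat V=V^\phi$ on $[0,T]\times Q$, and $\widehat q(t,x,a)=q_\phi(t,x,a)$ for all $(t,x)\in[0,T)\times Q^\circ$ and $a\in\mathcal O_{t,x}$.
\end{theorem}

\begin{proof}
By (c) and Lemma \ref{lem:local} with $f=r-\widehat q$,
\begin{align}\label{eq:qhat}
\widehat q(t,x,a)=\mathcal L^a[\widehat V](t,x)+r(t,x,a),\quad(t,x)\in[0,T)\times Q^\circ,\ a\in\mathcal O_{t,x}.
\end{align}
For $a=\mu_\phi(t,x)$, property (b) turns this into \eqref{eq:bellman}. By (a) and Lemma \ref{lem:verification}, $\widehat V=V^\phi$. In particular $V^\phi\in\mathcal C$, and the right side of \eqref{eq:qhat} is $q_\phi(t,x,a)$.
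\end{proof}

\begin{remark}
Theorem \ref{thm:main} contains Theorem 4.2 of \cite{bo26}, and it also covers cases where the occupation lemma is false. For example, take $Q=[-1,1]$, $T=1$, $b=-1$, $\sigma=r=0$, and let $g\in C^\infty(\R)$ have compact support in $(-1,0)$. The pair $\widehat V(t,x)=e^{-\beta(1-t)}g(x+t-1)$, $\widehat q=0$ satisfies (a)--(c), although the state stays at $-1$ once it arrives there.
\end{remark}

\section{Policy Gradient and Sampling Error}\label{sec:further}

In this section, we prove Proposition 4.1 and Theorem 5.1 of \cite{bo26}. Assumptions \ref{ass:coef} and \ref{ass:policy} remain in force.

\subsection{The policy gradient formula}

The gradient formula evaluates $q_\phi$ along the state process, so here we retain the remaining hypotheses of \cite{bo26}.

\begin{assumption}\label{ass:gradient}
There is $\kappa>0$ with $\Sigma\ge\kappa I$. The derivatives $\nabla_ab$, $\nabla_a\Sigma$, $\nabla_ar$ and $\nabla_\phi\mu_\phi$ exist and are jointly continuous. For each $\phi$, we have $V^\phi\in\mathcal C$ and $|\nabla_xV^\phi(s,y)|+|\nabla_x^2V^\phi(s,y)|\le\Psi(s)$ on $[0,T)\times Q^\circ$ for some $\Psi\in L^1([0,T))$.
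\end{assumption}

As in \cite{cheng25} and \cite{bo26}, we differentiate a performance-difference identity. The shortcut is that the single inequality \eqref{eq:barrier} supplies both of the boundary facts that this requires.

\begin{proposition}\label{prop:gradient}
Under Assumption \ref{ass:gradient}, the map $\phi\mapsto V^\phi(t,x)$ is differentiable for each $(t,x)\in[0,T]\times Q$, and
\begin{align*}
\nabla_\phi V^\phi(t,x)=\E\int_t^Te^{-\beta(s-t)}\nabla_\phi\mu_\phi(s,X_s^\phi)^\top\nabla_aq_\phi\big(s,X_s^\phi,\mu_\phi(s,X_s^\phi)\big)\dd s.
\end{align*}
\end{proposition}

\begin{proof}
We may assume $t<T$. Let $\psi\in\R^k$, let $Z$ be the distance from $X^\psi$ to a fixed face, and let $\ell$ be the component of $K^{\psi,\pm}$ that acts on this face. For $c>4\sup|b|/\kappa$ and any stopping time $\tau\in[t,T]$, It\^o's formula for $e^{-cZ}\le1$ gives
\begin{align}\label{eq:barrier}
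\frac{\kappa c^2}{4}\,\E\int_t^\tau e^{-cZ_s}\dd s\le1-e^{-cZ_t}+c\,\E\ell_\tau,
\end{align}
because reflection at the opposite face only increases $e^{-cZ}$. By Lemma \ref{lem:inner}, $\E\ell_T<\infty$. Dividing by $c^2$ and letting $c\to\infty$ with $\tau=T$ shows that $X_s^\psi\in Q^\circ$ for $\dd s\otimes\dd\mathbb P$-almost all points. Moreover, \eqref{eq:barrier} gives $\E\ell_\tau>0$ whenever $Z_t=0$ and $\tau>t$.

Write $V=V^\phi$. By the Markov property, $e^{-\beta(s-t)}V(s,X_s^\phi)+\int_t^se^{-\beta(u-t)}r_\phi(u,X_u^\phi)\dd u$ is a martingale for every starting point. Lemma \ref{lem:local} yields $q_\phi(s,y,\mu_\phi(s,y))=0$ on $[0,T)\times Q^\circ$, and hence $|\partial_tV|+|q_\phi|\le C(1+\Psi)$ there. Let $\tau\in[t,S]$ be a stopping time, where $S<T$. Apply It\^o's formula to $e^{-\beta(s-t)}V(s,\lambda X_s^\psi)$ with $\lambda<1$, take expectations, and let $\lambda\uparrow1$. Dominated convergence gives
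\begin{align}\label{eq:dynkin}
&\E\left[e^{-\beta(\tau-t)}V(\tau,X_\tau^\psi)+\int_t^\tau e^{-\beta(s-t)}r_\psi(s,X_s^\psi)\dd s\right]-V(t,x)\nonumber\\
&\qquad=\E\int_t^\tau e^{-\beta(s-t)}\Big(q_\phi\big(s,X_s^\psi,\mu_\psi(s,X_s^\psi)\big)\dd s+\nabla_xV(s,X_s^\psi)^\top\dd K_s^\psi\Big).
\end{align}

For $\psi=\phi$, the left side and the $\dd s$ term vanish. Suppose that $x$ lies on exactly one face, with $|x_i|=H_i$, and that $\partial_{x_i}V(t,x)\ne0$. Let $\tau$ be the exit time of $(s,X_s^\phi)$ from a small neighborhood of $(t,x)$ that avoids the other faces and on which $\partial_{x_i}V$ has a fixed sign and is bounded away from zero. Then \eqref{eq:dynkin} forces $\E\ell_\tau=0$, a contradiction. By continuity, $V$ satisfies \eqref{eq:neumann} on the whole boundary. The reflection term in \eqref{eq:dynkin} thus vanishes for every $\psi$, and $\tau=S\uparrow T$ gives
\begin{align*}
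V^\psi(t,x)-V^\phi(t,x)&=\E\int_t^Te^{-\beta(s-t)}q_\phi\big(s,X_s^\psi,\mu_\psi(s,X_s^\psi)\big)\dd s\\
&=(\psi-\phi)^\top\E\int_t^T\!\!\int_0^1e^{-\beta(s-t)}G\big(s,X_s^\psi,\phi+v(\psi-\phi)\big)\dd v\,\dd s,
\end{align*}
where $G(s,y,\theta):=\nabla_\theta[q_\phi(s,y,\mu_\theta(s,y))]$. This function is continuous on $[0,T)\times Q^\circ\times\R^k$ and bounded by $C(1+\Psi(s))$ for $|\theta-\phi|\le1$. The first computation in Lemma \ref{lem:inner}, now with $D=X^\psi-X^\phi$, gives $\E|X_s^\psi-X_s^\phi|^2\le C\sup|\mu_\psi-\mu_\phi|^2\to0$ as $\psi\to\phi$. Dominated convergence completes the proof.
\end{proof}

\subsection{Accuracy of discretely sampled actions}

Let $\mathcal G=\{0=t_0<\dots<t_N=T\}$ be a grid with mesh $|\mathcal G|$, and let $\sigma_{\exp}>0$. The exploration noises $\zeta_j$ are $\mathcal F_{t_j}$-measurable, after an independent enlargement of the filtration, and satisfy $\E|\zeta_j|^2=M_\zeta<\infty$. Let $\widetilde X$ be obtained by solving \eqref{eq:state} on successive grid intervals with
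\begin{align*}
\widetilde a_s:=\Pi_A\big(\mu_\phi(t_j,\widetilde X_{t_j})+\sigma_{\exp}\zeta_j\big),\quad s\in[t_j,t_{j+1}),
\end{align*}
where $\Pi_A$ is the Euclidean projection onto $A$. Both $\widetilde X$ and $X^\phi$ start at time $0$ from the same $\mathcal F_0$-measurable point of $Q$.

\begin{theorem}\label{thm:error}
There is a constant $C$, independent of $\mathcal G$ and $\sigma_{\exp}$, such that
\begin{align*}
\E\Big[\sup_{0\le s\le T}|\widetilde X_s-X_s^\phi|^2\Big]\le C\big(|\mathcal G|+\sigma_{\exp}^2M_\zeta\big).
\end{align*}
\end{theorem}

\begin{proof}
We first recall why reflection in an interval is Lipschitz (see also \citealp[Corollary 1.6]{kruk07}). Let $z,z'$ be the reflections of continuous paths $y,y'$ with the same starting point. If $z_s>z_s'$, let $u$ be the last time before $s$ at which $z=z'$. On $(u,s]$, the path $z$ is not pushed up and $z'$ is not pushed down, so $z_s-z_s'\le(y_s-y_s')-(y_u-y_u')$. By symmetry, $|z_s-z'_s|\le2\sup_{v\le s}|y_v-y'_v|$.

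Now let two It\^o processes $Y,Y'$, with bounded coefficients $(b_v,\sigma_v)$ and $(b_v',\sigma_v')$, be reflected in $Q$ and agree at a fixed time $u$. The preceding bound in each coordinate and Doob's inequality give
\begin{align}\label{eq:lipschitz}
\E\sup_{u\le v\le s}|Y_v-Y_v'|^2\le C\,\E\int_u^s\big(|b_v-b_v'|^2+|\sigma_v-\sigma_v'|^2\big)\dd v.
\end{align}
Comparing $X^\phi$ with a constant process yields $\E|X_s^\phi-X_{t_j}^\phi|^2\le C|\mathcal G|$ for $s\in[t_j,t_{j+1})$. For such $s$, since $\Pi_A$ is $1$-Lipschitz and fixes $A$,
\begin{align*}
|\widetilde a_s-\mu_\phi(s,X_s^\phi)|\le C\big(|\widetilde X_{t_j}-X_{t_j}^\phi|+|X_{t_j}^\phi-X_s^\phi|+|\mathcal G|\big)+\sigma_{\exp}|\zeta_j|.
\end{align*}
Set $F(s):=\E\sup_{v\le s}|\widetilde X_v-X_v^\phi|^2$. Applying \eqref{eq:lipschitz} to $\widetilde X$ and $X^\phi$, and using $|\mathcal G|\le T$, we get $F(s)\le C\int_0^sF(v)\dd v+C(|\mathcal G|+\sigma_{\exp}^2M_\zeta)$. Gronwall's inequality gives the claim.
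\end{proof}

\end{document}
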